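# The Optimal Morse Index Bound in Second Order Necessary Conditions for Isoperimetric Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fixed endpoint control problem with $C^2$ data, piecewise continuous controls, and finitely many isoperimetric inequalities and equalities. Let $k$ be the dimension of the cone of multipliers at a local solution, the cost multiplier being allowed to vanish. We prove that every critical direction admits a nonzero multiplier whose second variation is nonnegative in that direction and has Morse index at most $\max\{k-2,0\}$ on the lineality space of the critical cone. No normality is assumed. This improves the bounds of Agrachev, Gamkrelidze, Sarychev and Arutyunov, and examples show that the new bound is attained for every $k$. We also prove that, if all nonzero multipliers have the same index, then that index is zero.

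**Keywords:** Isoperimetric control problems, second order necessary conditions, Morse index, abnormal extremals.

**Mathematics Subject Classification:** 49K15, 49K27, 90C46.

## 1. Introduction

Second order conditions take their simplest form when the multiplier is unique. For isoperimetric control problems, Hestenes [13] showed under strong normality that the second variation is nonnegative on the critical cone. Becerril and Rosenblueth [8] reached the same conclusion under a strict Mangasarian-Fromovitz type condition, which forces the multipliers to form a single ray.

Once the multipliers form a larger cone, each of them may have critical directions on which its second variation is negative (see [5, 9]). What survives is a bound on the number of independent negative directions, that is, on the Morse index. It is then natural to ask how large an index must be allowed when the cone of multipliers has dimension $k$.

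For equality constraints, the theory of Agrachev, Gamkrelidze and Sarychev [1, 4] provides a multiplier of index at most $k-1$. Arutyunov [5, 6] allows inequalities and shows that the multiplier can also be chosen with a nonnegative second variation in any prescribed critical direction. His bound is the corank of the active constraints, which is at least $k-1$.

We show that the exact answer, for every $k$, is
$$\max\{k-2,0\}.$$
The upper bound holds with a prescribed critical direction and without any constraint qualification. For $k=1$ it contains the theorem of [8].

The bound is optimal in two senses. First, for each $k\ge2$ there is a problem with linear dynamics, quadratic integrands and a unique global solution at which *every* nonzero multiplier has index at least $k-2$. Second, with a prescribed direction, the bound cannot be lowered even under the Mangasarian-Fromovitz condition. The first example does not satisfy that condition, and we do not determine the best bound under it when no direction is prescribed.

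The method also gives a statement in which $k$ plays no role: at a solution, the index cannot have the same positive value for all nonzero multipliers. A further consequence is the optimal index threshold in the second order open mapping theorem.

Section 2 contains the statements. In Section 3 we derive two consequences of optimality. Section 4, the core of the proof, shows that a family of forms of large index violates one of them. The main results are deduced in Section 5, the examples are given in Section 6, and Section 7 relates the results to earlier work.

## 2. Statement of the problem and the main results

We use the setting of [8]. Let $T=[t_0,t_1]$, and let $L,L_1,\dots,L_q$ (real valued) and $f$ (with values in $\mathbf R^n$) be of class $C^2$ on $T\times\mathbf R^n\times\mathbf R^m$. For $x$ piecewise $C^1$ and $u$ in the space $\mathcal U$ of piecewise continuous controls, put
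$$I(x,u)=\int_T L(t,x,u)\,dt,\qquad I_\gamma(x,u)=b_\gamma+\int_T L_\gamma(t,x,u)\,dt .$$
With $R=\{1,\dots,r\}$ and $Q=\{r+1,\dots,q\}$, problem (P) is to minimize $I$ subject to
$$\begin{cases}\dot x=f(t,x,u),\quad x(t_0)=\xi_0,\quad x(t_1)=\xi_1,\\ I_\alpha(x,u)\le0\ \ (\alpha\in R),\qquad I_\beta(x,u)=0\ \ (\beta\in Q).\end{cases}$$
We say that an admissible process $(x_0,u_0)$ *solves* (P) if it minimizes $I$ among the admissible processes $(x,u)$ uniformly close to it. Local solutions in the sense of [8] have this property.

Fix an admissible $(x_0,u_0)$, let $R_a=\{\alpha\in R\mid I_\alpha(x_0,u_0)=0\}$, and set
$$H=\langle p,f\rangle-\lambda_0L-\sum_{\gamma=1}^q\lambda_\gamma L_\gamma .$$
All derivatives of the data are evaluated along $(x_0,u_0)$.

**Definition 2.1.** A *multiplier* is a triple $\ell=(\lambda_0,\lambda,p)$, with $p$ piecewise $C^1$, such that

(a) $\lambda_0\ge0$, $\lambda_\alpha\ge0$ for $\alpha\in R_a$, and $\lambda_\alpha=0$ for $\alpha\in R\setminus R_a$;

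(b) $\dot p=-H_x^*$ and $H_u=0$ on the intervals of continuity of $u_0$.

The multipliers form a convex cone $\Lambda$. We denote by $k$ the dimension of its linear span.

Let $I'$ and $I'_\gamma$ be the first variations of the integrals, and consider the variational equation
$$\dot y=f_xy+f_uv,\qquad y(t_0)=0.\tag{1}$$

**Definition 2.2.** The *critical cone* $\mathcal C$ consists of the solutions $(y,v)$ of (1) with $y(t_1)=0$ and
$$I'(y,v)\le0,\qquad I'_\alpha(y,v)\le0\ \ (\alpha\in R_a),\qquad I'_\beta(y,v)=0\ \ (\beta\in Q).$$
Its lineality space is $\mathcal Y=\mathcal C\cap(-\mathcal C)$. The *second variation* of $\ell\in\Lambda$ is
$$J''_\ell(y,v)=-\int_T\{\langle y,H_{xx}y\rangle+2\langle y,H_{xu}v\rangle+\langle v,H_{uu}v\rangle\}\,dt .$$

The *index* of a quadratic form is the supremum of the dimensions of the subspaces on which it is negative definite. We write $\operatorname{ind}\ell$ for the index of $J''_\ell$ on $\mathcal Y$.

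**Theorem 2.3.** *Suppose $(x_0,u_0)$ solves* (P). *Then for every $(y,v)\in\mathcal C$ there is a nonzero $\ell\in\Lambda$ such that*
$$J''_\ell(y,v)\ge0\qquad\text{and}\qquad\operatorname{ind}\ell\le\max\{k-2,0\}.$$

**Theorem 2.4.** *The bound in Theorem 2.3 cannot be lowered for any $k$. More precisely:*

(a) *For each $k\ge2$ there is a problem* (P) *with a unique global solution at which $\Lambda$ has dimension $k$, some multiplier has $\lambda_0=1$, and every nonzero multiplier has index at least $k-2$.*

(b) *For each $k\ge3$ there are a problem* (P)*, a global solution at which $\Lambda$ has dimension $k$, and a direction $(y,v)\in\mathcal C$ with the following properties. Every nonzero multiplier has $\lambda_0>0$, and every nonzero multiplier with $J''_\ell(y,v)\ge0$ has index at least $k-2$.*

*In both cases the dynamics are linear and the integrands are polynomials of degree at most two in $(x,u)$.*

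**Theorem 2.5.** *Suppose $(x_0,u_0)$ solves* (P). *If all nonzero multipliers have the same index, then $J''_\ell\ge0$ on $\mathcal Y$ for every $\ell\in\Lambda$.*

## 3. Two consequences of optimality

In this section $(x_0,u_0)$ solves (P). Given $v\in\mathcal U$, let $u=u_0+v$, let $x$ solve $\dot x=f(t,x,u)$ with $x(t_0)=\xi_0$, and put
$$\Phi(v)=\Big(I(x,u)-I(x_0,u_0),\ (I_\gamma(x,u))_{\gamma\in R_a\cup Q},\ x(t_1)-\xi_1\Big)\in\mathbf R^\nu .$$
By differentiable dependence of solutions on parameters [13], $\Phi$ is defined and of class $C^2$ near the origin of each finite dimensional subspace of $\mathcal U$. Also $\Phi(0)=0$. We write $\Phi'v$ and $\Phi''(v)$ for the first and second derivatives of $\Phi(\epsilon v)$ at $\epsilon=0$.

Let $A=\{0\}\cup R_a$ index the cost and the active inequalities. Consider the mutually polar cones
$$K=\{b\in\mathbf R^\nu\mid b_i\le0\ (i\in A),\ b_i=0\ (i\notin A)\},\qquad K^\circ=\{\ell\in\mathbf R^\nu\mid \ell_i\ge0\ (i\in A)\}.$$
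Optimality will be used only in the following form.

**(O)** *In each finite dimensional subspace of $\mathcal U$, no sufficiently small $v$ satisfies both $\Phi(v)\in K$ and $\Phi_0(v)<0$.*

We identify a solution $(y,v)$ of (1) with $v$. Then $\mathcal C=\{v\mid\Phi'v\in K\}$ and $\mathcal Y=\ker\Phi'$.

**Note 3.1.** *The map $(\lambda_0,\lambda,p)\mapsto(\lambda_0,(\lambda_\gamma)_{\gamma\in R_a\cup Q},-p(t_1))$ identifies $\Lambda$ with $K^\circ\cap(\operatorname{Im}\Phi')^\perp$. Under this identification, $J''_\ell(y,v)=\langle\ell,\Phi''(v)\rangle$.*

*Proof.* A vector $\ell\in K^\circ$ determines $\lambda_0$, $\lambda$ and $p(t_1)$, and hence a solution $p$ of the adjoint equation. Integration of $\frac d{dt}\langle p,x\rangle$ gives
$$\langle\ell,\Phi(v)\rangle=\text{const}-\int_T\{H(t,x,u,p,\lambda,\lambda_0)+\langle\dot p,x\rangle\}\,dt .$$
The $x$-derivative of the integrand vanishes along $(x_0,u_0)$. Thus $\langle\ell,\Phi'v\rangle=-\int_TH_uv\,dt$, which is zero for all $v$ exactly when $H_u=0$. In that case both first derivatives of the integrand vanish, and a second differentiation gives $J''_\ell$. □

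In particular $\Lambda$ is polyhedral. Let $W$ be its span, $\Sigma$ the unit sphere of $W$, and $M=\Lambda\cap\Sigma$. Given $z\in\mathcal C$ and a finite dimensional subspace $Y\subset\mathcal Y$, equipped with any inner product, define
$$\varphi_\ell(w)=\langle\ell,\Phi''(z+w)\rangle\qquad(\ell\in W,\ w\in Y).\tag{2}$$
Let $\varphi\colon Y\to W$ be given by $\langle\ell,\varphi(w)\rangle=\varphi_\ell(w)$.

The first consequence of optimality is that negative directions cannot be chosen continuously with respect to the multiplier.

**Lemma 3.2.** *The set $M$ is nonempty, and no continuous map $w\colon M\to Y$ satisfies $\varphi_\ell(w(\ell))<0$ for all $\ell\in M$.*

*Proof.* Suppose such a map exists, as it trivially does if $M$ is empty. Extend it continuously to the set $\widehat M$ of unit vectors in $K^\circ$. Since $A\ne\emptyset$, this set is homeomorphic to a closed ball.

Let $\Pi$ be the orthogonal projection onto $\operatorname{Im}\Phi'$, and choose a linear map $\Gamma\colon\mathbf R^\nu\to\mathcal U$ with $\Phi'\Gamma=\Pi$. Let $\kappa$ be the coordinate vector of the cost. On $\widehat M$, the function $\langle\ell,\Pi\ell\rangle=|\Pi\ell|^2$ vanishes exactly on $M$. Hence, for large $\rho$ and small $\delta>0$, the map
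$$G_0(\ell)=\tfrac12\Phi''(z+w(\ell))-\rho\Pi\ell+\delta\kappa$$
satisfies $\langle\ell,G_0(\ell)\rangle<0$ on $\widehat M$.

The variations $v_\epsilon(\ell)=\epsilon(z+w(\ell))-\epsilon^2\rho\Gamma\ell$ lie in a fixed finite dimensional subspace. By Taylor's formula,
$$\Phi(v_\epsilon(\ell))=\epsilon\Phi'z+\epsilon^2\big(G_\epsilon(\ell)-\delta\kappa\big),\tag{3}$$
where $G_\epsilon$ is continuous and tends uniformly to $G_0$. For small $\epsilon>0$ we therefore have $\langle\ell,G_\epsilon(\ell)\rangle<0$ on $\widehat M$.

Let $N(\ell)$ be the point of $K^\circ$ nearest to $G_\epsilon(\ell)$. If $N$ had no zero, Brouwer's theorem would give a fixed point $\ell$ of $N/|N|$. At that point $\langle\ell,G_\epsilon(\ell)\rangle=|N(\ell)|>0$, which is false. So $N(\ell)=0$, that is, $G_\epsilon(\ell)\in K$, for some $\ell$. Since $\Phi'z\in K$, formula (3) contradicts (O). □

The second consequence concerns the case $M=\Sigma$.

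**Lemma 3.3.** *Suppose $\Lambda=W$. On every closed ball $D\subset Y$, the map $\varphi$ is a limit in $C^2(D,W)$ of maps without zeros.*

*Proof.* Since $\Lambda=-\Lambda$, every multiplier has $\ell_i=0$ for $i\in A$. Let $\Psi$ consist of the components of $\Phi$ outside $A$. Then $W$ can be identified with $(\operatorname{Im}\Psi')^\perp$. Moreover, Motzkin's theorem of the alternative gives $\bar v$ with $\Psi'\bar v=0$ and $\Phi'_i\bar v<0$ for all $i\in A$.

Let $X_0\subset\ker\Psi'$ be spanned by $Y$, $z$ and $\bar v$. Let $X_1$ be a subspace which $\Psi'$ maps isomorphically onto $\operatorname{Im}\Psi'$. The implicit function theorem yields a $C^2$ map $\chi$ from a neighborhood of $0$ in $X_0$ to $X_1$, with $\chi(0)=0$ and $\chi'(0)=0$, such that
$$g(v):=\Psi(v+\chi(v))\in W .$$
We have $g(0)=0$, $g'(0)=0$, and $\langle\ell,g''(0)(v,v)\rangle=\langle\ell,\Phi''(v)\rangle$ for $\ell\in W$.

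For $w\in D$, put
$$v_\epsilon(w)=\epsilon(z+w+\sqrt\epsilon\,\bar v),\qquad G_\epsilon(w)=2\epsilon^{-2}g(v_\epsilon(w)).$$
As $g$ is of class $C^2$, we have $G_\epsilon\to\varphi$ in $C^2(D,W)$. For $i\in A$ and small $\epsilon>0$,
$$\Phi_i\big(v_\epsilon+\chi(v_\epsilon)\big)=\epsilon\Phi'_iz+\epsilon^{3/2}\Phi'_i\bar v+O(\epsilon^2)<0$$
uniformly on $D$. By (O), $G_\epsilon$ has no zero when $\epsilon$ is small. □

## 4. Selecting negative directions

This section concerns only finite dimensional quadratic forms. Let $Y$ and $W$ be Euclidean spaces with $\dim W=d+1\ge2$. Let $\Sigma$ be the unit sphere of $W$, and let $M$ be its intersection with a polyhedral convex cone.

Let $B_\ell$ be a quadratic form on $\mathbf R\times Y$ depending linearly on $\ell\in W$. We regard $Y$ as the subspace $\{0\}\times Y$, write $z=(1,0)$, and put
$$\varphi_\ell(w)=B_\ell(z+w)=\langle\ell,\varphi(w)\rangle .$$

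**Proposition 4.1.** *Suppose $B_\ell$ has index at least $d$ on $Y$ whenever $\ell\in M$ and $\varphi_\ell(0)\ge0$. Then at least one of the following holds.*

(i) *There is a continuous map $w\colon M\to Y$ with $\varphi_\ell(w(\ell))<0$ for all $\ell\in M$.*

(ii) *$M=\Sigma$, and there is a closed ball $D\subset Y$ such that every map sufficiently close to $\varphi$ in $C^2(D,W)$ has a zero.*

*If $M=\Sigma$, then* (ii) *holds.*

Where the index exceeds $d$, a selection can be extended simplex by simplex, thanks to the next lemma. The difficulty lies in the multipliers of index exactly $d$.

**Lemma 4.2.** *If a quadratic form $B$ on $\mathbf R\times Y$ has index at least $d+1$, then $\{w\in Y\mid B(z+w)<0\}$ is nonempty and $(d-1)$-connected.*

*Proof.* Let $j$ be the index of $B$ on $Y$. Completing squares gives affine coordinates $(e,w')$ on $Y$, with $e\in\mathbf R^j$, in which
$$B(z+w)=g(w')-|e|^2$$
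for a convex polynomial $g$ of degree at most two.

Suppose $g(w'_0)<0$ at some point. Moving $w'$ linearly to $w'_0$, and then $e$ to $0$, contracts the set.

Otherwise $g\ge0$. Then $B$ has index $j$ on the whole space, so $j\ge d+1$. Moving $w'$ linearly to a minimizer of $g$ retracts the set onto $\{e\mid|e|^2>\min g\}$. This has the homotopy type of a sphere of dimension $j-1\ge d$. □

Assume the hypothesis of Proposition 4.1. The index is lower semicontinuous, so by compactness there is $\eta>0$ such that $B_\ell$ has index at least $d$ on $Y$ whenever $\ell\in M$ and $\varphi_\ell(0)\ge-\eta$. Define
$$M_0=\{\ell\in\Sigma\mid\varphi_\ell(0)\le-\eta\},\qquad U=\Sigma\setminus M_0,$$
$$M_1=\{\ell\in M\mid B_\ell\text{ has index at most }d\text{ on }\mathbf R\times Y\},\qquad M_2=\{\ell\in M_1\mid\varphi_\ell(0)\ge-\eta\}.$$
The sets $M_0,M_1,M_2$ are compact. The set $U$ is open and connected, and contains a closed hemisphere.

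For $\ell\in M_2$, the restriction of $B_\ell$ to $Y$ has exactly $d$ negative eigenvalues. Over a neighborhood $O$ of $M_2$ in $\Sigma$, the spectral subspaces $E_\ell\subset Y$ of the $d$ lowest eigenvalues therefore form a smooth vector bundle, and $B_\ell$ is negative definite on $E_\ell$.

Let $e_0(\ell)$ be the $B_\ell$-orthogonal projection of $z$ onto $E_\ell$. Then
$$\varphi_\ell(e-e_0(\ell))=B_\ell(z-e_0(\ell))+B_\ell(e)\qquad(e\in E_\ell).\tag{4}$$
On $M_2$ the first term on the right is nonnegative, since the index is at most $d$. Taking $e=e_0(\ell)$, we see that $e_0$ has no zero on $M_2\cap M_0$.

**Lemma 4.3.** *Let $Z\subset M_2$ be compact, and suppose $U\not\subset Z$. There is a continuous, nowhere vanishing section $e(\ell)\in E_\ell$ over $Z$ with the following property. For all large $C$, the map*
$$w_C(\ell)=\rho_C(\ell)e(\ell)-e_0(\ell),\qquad\rho_C(\ell)=1+C(\varphi_\ell(0)+\eta),$$
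*vanishes on $Z\cap M_0$ and satisfies $\varphi_\ell(w_C(\ell))<0$ on $Z$.*

*Proof.* Shrink $O$ to a neighborhood of $Z$ such that $e_0$ has no zero on $O\cap M_0$. The rank of the bundle equals $\dim\Sigma$. By relative transversality [14], there is thus a section which agrees with $e_0$ on $O\cap M_0$ and has only isolated zeros. After shrinking $O$ again, it has finitely many zeros, all in $O\cap U$.

No component of $O\cap U$ is contained in $Z$. Such a component would be both open and closed in $U$, and hence equal to $U$. So every component contains a nonempty open set disjoint from $Z$.

A finite subset of a connected manifold of positive dimension can be carried into any nonempty open set by a compactly supported isotopy. We may therefore move all the zeros out of $Z$ by an isotopy with compact support in $O\cap U$. Lifting the isotopy to the bundle gives a section $e$ which has no zero on $Z$ and equals $e_0$ on $O\cap M_0$.

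Clearly $w_C=0$ on $Z\cap M_0$. By (4),
$$\varphi_\ell(w_C(\ell))=B_\ell(z-e_0(\ell))+\rho_C(\ell)^2B_\ell(e(\ell)).$$
On $Z$ this is nonincreasing in $C\ge0$. For $C=0$ it is negative on a relatively open neighborhood of $Z\cap M_0$. On the rest of $Z$ it tends uniformly to $-\infty$ as $C\to\infty$. □

*Proof of Proposition 4.1.* We distinguish two cases.

**Case 1: $U\not\subset M_2$.** Apply Lemma 4.3 with $Z=M_2$, and extend $w_C$ by zero on $M_1\cap M_0$. This gives a continuous map $w$ with $\varphi_\ell(w(\ell))<0$ on $M_1$. By Tietze's theorem, it extends to a neighborhood of $M_1$ with the same inequality.

Triangulate $M$ so finely that the union $M'$ of the closed simplices meeting $M_1$ lies in that neighborhood. Let $M''$ be the union of the other closed simplices. Choose $c>0$ such that the form $B_\ell+c|\cdot|^2$

- is negative at $z+w(\ell)$ for all $\ell\in M'$;
- has index at least $d+1$ for all $\ell\in M''$.

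Subdivide until, on each simplex, any two forms $B_\ell$ differ in operator norm by at most $\delta=c/(2d+2)$.

We extend $w$ from $M'$ over the $i$-skeleton, for $i=0,\dots,d$, so that on this skeleton
$$B_\ell(z+w(\ell))<-(c-2i\delta)\,|z+w(\ell)|^2 .\tag{5}$$
For vertices this is possible by Lemma 4.2. Let $\tau$ be an $i$-simplex not contained in $M'$, with $1\le i\le d$, and fix $\ell_\tau\in\tau$. By induction, $w(\partial\tau)$ lies in
$$\big\{w\in Y\ \big|\ B_{\ell_\tau}(z+w)+(c-(2i-1)\delta)|z+w|^2<0\big\}.$$
This set is $(d-1)$-connected by Lemma 4.2, so $w$ extends over $\tau$ with values in it. The extension satisfies (5). Since $c-2d\delta>0$, we obtain (i).

If $M=\Sigma$, then (ii) follows too. Take a ball $D$ containing $w(\Sigma)$. Every $G$ uniformly close to $\varphi$ on $D$ satisfies $\langle\ell,G(w(\ell))\rangle<0$ on $\Sigma$, and we can apply the following fact.

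(∗) *If $w\colon\Sigma\to D$ and $G\colon D\to W$ are continuous and $G(w(\ell))$ is never a positive multiple of $\ell$, then $G$ has a zero.*

Indeed, otherwise $G\circ w/|G\circ w|$ would be a self-map of $\Sigma$ without fixed points, and hence homotopic to the antipodal map. It would also be null-homotopic, because it factors through $D$.

**Case 2: $U\subset M_2$.** Here $M$ lies in no closed hemisphere, so $M=\Sigma$. We shall select negative directions outside a small cap, and fill in the cap by using a saddle point of the perturbed map.

Choose $\mu\in\Sigma$ with $\varphi_\mu(0)=0$. Both $\mu$ and $-\mu$ belong to $U$. The spaces $E_\mu$ and $E_{-\mu}$ are the negative and positive spectral subspaces of $B_\mu$ on $Y$. Hence the restriction of $\varphi_\mu$ to $Y'=E_\mu\oplus E_{-\mu}$ has a unique critical point $w^\circ$, and it is nondegenerate.

Let $\Delta$ be an open cap centered at $\mu$, of angular radius less than $\pi/2$ and with closure in $U$. Take it so small that $B_\mu$ is negative definite on $E_\ell$ for all $\ell\in\overline\Delta$. Apply Lemma 4.3 with $Z=M_2\setminus\Delta$ and extend $w_C$ by zero on $M_0$. For large $C$,
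$$\varphi_\ell(w_C(\ell))<0\qquad(\ell\in\Sigma\setminus\Delta).\tag{6}$$

Let $\Pi_\mu$ be the orthogonal projection of $Y$ onto $E_\mu$. For $\ell\in\partial\Delta$, $e=e(\ell)$ and $0\le s\le1$,
$$B_\mu\big(\Pi_\mu e+s(e-\Pi_\mu e)\big)\le B_\mu(e)<0 .$$
Also $\rho_C\to\infty$ uniformly on $\partial\Delta$. We can therefore fix $C$ so large that (6) holds and
$$\varphi_\mu\le-1\ \text{ on the segment from }w_C(\ell)\text{ to }w'+\rho_C(\ell)\Pi_\mu e(\ell)\tag{7}$$
for all $\ell\in\partial\Delta$ and all $w'$ with $|w'-w^\circ|\le1$.

Carry out the same construction with $-\mu$ in place of $\mu$. Let $D$ be a closed ball whose interior contains the closed unit ball about $w^\circ$ and, for both signs, the range of $w_C$ and the segments in (7).

Now let $G$ be sufficiently close to $\varphi$ in $C^2(D,W)$. Then:

- For both signs, the quantities in (6) and (7) remain negative when $\varphi$ is replaced by $G$.
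- The restriction of $\langle\mu,G\rangle$ to $Y'\cap D$ has a critical point $w^*$ with $|w^*-w^\circ|\le1$.
- On $D$, the function $\langle\mu,G\rangle$ is concave in the directions of $E_\mu$ and convex in those of $E_{-\mu}$.

Replacing $\mu$ by $-\mu$ if necessary, we may assume $\langle\mu,G(w^*)\rangle\le0$. Concavity then gives
$$\langle\mu,G\rangle\le0\quad\text{on }(w^*+E_\mu)\cap D .\tag{8}$$

Extend $w_C$ to a continuous map $w\colon\Sigma\to D$ as follows. On the outer half of the radius of $\Delta$ issuing from $\ell\in\partial\Delta$, traverse the segment (7) with $w'=w^*$. On the inner half, move linearly from the end of that segment to $w^*$.

By (7) and (8), we have $\langle\mu,G(w(\ell))\rangle\le0$ on $\Delta$, where $\langle\mu,\ell\rangle>0$. Outside $\Delta$ we have $\langle\ell,G(w(\ell))\rangle<0$. Thus $G(w(\ell))$ is never a positive multiple of $\ell$, and (∗) gives (ii). □

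## 5. Optimality implies a small index

*Proof of Theorem 2.3.* Let $z\in\mathcal C$ be the given direction. By Lemma 3.2, $k\ge1$. Suppose the conclusion fails. Then every element of the compact set
$$\{\ell\in M\mid\langle\ell,\Phi''(z)\rangle\ge0\}$$
has index at least $\max\{k-1,1\}$. Negative definiteness on a finite dimensional subspace persists for nearby multipliers. By a finite covering, the same lower bound therefore holds on a single finite dimensional subspace $Y\subset\mathcal Y$. Define $\varphi$ by (2).

If $k=1$, then $M$ has at most two points. At each of them $\varphi_\ell$ takes a negative value, either at $0$ or far along a negative direction. This contradicts Lemma 3.2.

If $k\ge2$, apply Proposition 4.1 with $d=k-1$ and $B_\ell(a,w)=\langle\ell,\Phi''(az+w)\rangle$. Alternative (i) contradicts Lemma 3.2, and alternative (ii) contradicts Lemma 3.3. □

*Proof of Theorem 2.5.* The common index $j$ is finite by Theorem 2.3. Suppose $j\ge1$. As above, there is a finite dimensional $Y\subset\mathcal Y$ on which $J''_\ell$ has index exactly $j$ for every $\ell\in M$. The negative spectral subspaces $E_\ell\subset Y$ form a vector bundle of rank $j$ over $M$. Take $z=0$ in (2).

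If $\Lambda\ne W$, choose $\bar\ell\in M$ with $-\bar\ell\notin\Lambda$. Normalized segments ending at $\bar\ell$ contract $M$, so the bundle has a nowhere vanishing section. Such a section also exists if $k=1$. In both cases Lemma 3.2 is contradicted.

There remains the case $M=\Sigma$, $k\ge2$. Consider the sphere bundle
$$\mathcal N=\{(\ell,w)\mid\ell\in\Sigma,\ w\in E_\ell,\ |w|=1\},\qquad\pi(\ell,w)=\ell .$$
By Lemma 3.3 there is a continuous map $G$ without zeros on the unit ball of $Y$ such that $\langle\ell,G(w)\rangle<0$ on $\mathcal N$. Thus $\pi$ is homotopic to $(\ell,w)\mapsto-G(w)/|G(w)|$, which factors through the ball. So $\pi$ is null-homotopic.

The homotopy fiber of a null-homotopic map $\mathcal N\to\Sigma$ is homotopy equivalent to $\mathcal N\times\Omega\Sigma$, where $\Omega\Sigma$ is the loop space. Since $\pi$ is a bundle projection, its homotopy fiber is also equivalent to the sphere of dimension $j-1$ (see [12, Section 4.3]).

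However, the total homology of $\Omega\Sigma$ with coefficients in $\mathbf Z/2$ is infinite dimensional. For $k=2$ this space has infinitely many components. For $k\ge3$ it has nonzero homology in every degree divisible by $k-2$ [17]. The Künneth formula now gives a contradiction. □

Proposition 4.1 also has a consequence in which no cost appears. It applies, for instance, to the endpoint map of a control system.

**Corollary 5.1.** *Let $\Psi$ be a $C^2$ map from a neighborhood of $0$ in a Banach space to a Euclidean space, with $\Psi(0)=0$. Suppose $W=(\operatorname{Im}\Psi'(0))^\perp$ has dimension $k\ge2$, and that $\langle\ell,\Psi''(0)\rangle$ has index at least $k-1$ on $\ker\Psi'(0)$ for every nonzero $\ell\in W$. Then the image of every neighborhood of $0$ is a neighborhood of $0$. For no $k\ge2$ can $k-1$ be replaced by $k-2$.*

*Proof.* Choose a finite dimensional $Y\subset\ker\Psi'(0)$ on which the index hypothesis holds. Apply Proposition 4.1 with $M=\Sigma$ and $B_\ell(a,w)=\langle\ell,\Psi''(0)(w,w)\rangle$, and let $D$ be the ball in (ii).

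As in Lemma 3.3, the implicit function theorem gives a $C^2$ map $\chi(w,b)$, with $\chi(0,0)=0$ and $\chi_w(0,0)=0$, such that
$$g(w,b):=\Psi(w+\chi(w,b))-b\in W .$$
Both $g(0,b)$ and $g_w(0,b)$ are $O(|b|)$. For $b\ne0$ put $\epsilon=|b|^{1/3}$. As $b\to0$, the maps $w\mapsto2\epsilon^{-2}g(\epsilon w,b)$ tend to $\varphi$ in $C^2(D,W)$, so they eventually have zeros. Hence every small $b$ has a preimage of norm $O(|b|^{1/3})$. The last assertion is verified in Example 6.1. □

## 6. Examples

We now prove Theorem 2.4. Both examples use the same dynamics. Take $T=[0,3]$, $m=n$, and
$$\dot x=\beta(t)u,\qquad x(0)=x(3)=0,$$
where $\beta$ is smooth, vanishes on $[1,2]$, and has integral one over each of $[0,1]$ and $[2,3]$. Every trajectory has a constant value $a$ on $[1,2]$. Any $a\in\mathbf R^n$ is attained by the control $v_a$ equal to $a$, $0$, $-a$ on the three unit intervals, and $\int_T|v_a|^2dt=2|a|^2$.

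Let $\omega$ be smooth, supported in $[1,2]$, and of integral one. Given $\theta\ge0$ and polynomials $g_0,\dots,g_q$ vanishing at $0$, set
$$L=\theta|u|^2+\omega(t)g_0(x),\qquad L_\gamma=\omega(t)g_\gamma(x),\qquad b_\gamma=0 .$$
Then $I=\theta\int_T|u|^2dt+g_0(a)$ and $I_\gamma=g_\gamma(a)$.

At the zero process, condition 2.1(b) reads $\beta p=0$ and $\dot p=\omega\sum_{\gamma=0}^q\lambda_\gamma\nabla g_\gamma(0)$. This is equivalent to
$$p\equiv0,\qquad\sum_{\gamma=0}^q\lambda_\gamma\nabla g_\gamma(0)=0 .\tag{9}$$
On the variation generated by $v_a$,
$$J''_\ell=4\theta\lambda_0|a|^2+\sum_{\gamma=0}^q\lambda_\gamma g''_\gamma(0)(a,a).\tag{10}$$

**Example 6.1.** Let $k\ge2$ and $N=k-1$. Write a point of the state space as $a=(h,X,s)$, where $h\in\mathbf R^N$, $X$ is a skew-symmetric $N\times N$ matrix, and $s\in\mathbf R$. Take $\theta=1$, $g_0=-3|h|^2$, and the $N+1$ equality constraints
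$$Xh+sh=0,\qquad s-|h|^2=0 .$$
Since $\langle h,Xh\rangle=0$, the constraints imply $|h|^4=0$. On admissible processes the cost is therefore $\int_T|u|^2dt$, and the zero process is the unique global solution.

By (9), the multiplier of the last constraint vanishes, while $\lambda_0\ge0$ and the multiplier $\mu\in\mathbf R^N$ of the other constraints are arbitrary. Thus $\Lambda$ has dimension $N+1=k$. The variations generated by $v_a$ with $s=0$ belong to $\mathcal Y$, and on them (10) gives
$$J''_\ell=\lambda_0\big(4|X|^2-2|h|^2\big)+2\langle\mu,Xh\rangle .$$

If $\lambda_0>0$, this form is negative definite on the $N$-dimensional subspace $X=0$.

If $\lambda_0=0$ and $\mu\ne0$, consider the $(N-1)$-dimensional subspace given by
$$h\perp\mu,\qquad X=h\mu^*-\mu h^* .\tag{11}$$
There $J''_\ell=-2|\mu|^2|h|^2$.

Every nonzero multiplier thus has index at least $N-1=k-2$, which proves Theorem 2.4(a).

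To finish the proof of Corollary 5.1, take $N=k$ and
$$\Psi(h,X)=(h_1,\ Xh+|h|^2h).$$
This map has corank $k$ at the origin. Adding the condition $h_1=0$ to (11) shows that every nonzero annihilator of $\operatorname{Im}\Psi'(0)$ gives index at least $k-2$ on the kernel. Yet $\Psi$ omits all the values $(t,0)$ with $t\ne0$.

**Example 6.2.** Let $k\ge3$ and write $a=(\zeta,s,h)\in\mathbf R\times\mathbf R\times\mathbf R^{k-2}$. Choose $c_1,\dots,c_{k-1}\in\mathbf R^{k-2}$ whose convex hull contains the unit ball. Take $\theta=0$, $g_0=\zeta$, and the $k$ inequality constraints
$$g_i=2s\langle c_i,h\rangle-|h|^2-\zeta\le0\quad(i<k),\qquad g_k=|h|^2-s^2-\zeta\le0 .$$
If $|h|\le|s|$, the first $k-1$ constraints give $\zeta\ge2|s||h|-|h|^2\ge0$. If $|h|\ge|s|$, the last one gives $\zeta\ge0$. So the zero process is a global solution.

By (9), the multipliers are given by $\lambda_i\ge0$ and $\lambda_0=\lambda_1+\dots+\lambda_k$. They form a cone of dimension $k$, and $\lambda_0>0$ for each nonzero one.

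On the critical direction generated by $a=(0,1,0)$, formula (10) gives $J''_\ell=-2\lambda_k$. A multiplier which is nonnegative in this direction must have $\lambda_k=0$. For such a multiplier, $J''_\ell=-2\lambda_0|h|^2$ on the variations generated by $a=(0,0,h)$, all of which belong to $\mathcal Y$. Its index is at least $k-2$, which proves Theorem 2.4(b).

## 7. Comparison with other works

**Unique multipliers.** Suppose, as in [8, Theorem 5.10], that $(1,\lambda,p)$ is a multiplier and that the process is normal relative to the set $S_1(\lambda)$ of that paper. Given any multiplier $\ell'$, normality forces $\ell'-\lambda'_0(1,\lambda,p)=0$. Thus $\Lambda$ is a ray. Moreover, $\mathcal C$ coincides with the cone $\mathcal R_{S_1}$ used there. The theorem of [8] is therefore contained in the case $k=1$ of Theorem 2.3.

**Multipliers depending on the direction.** Without the index bound, the conclusion of Theorem 2.3 is classical. See [16] for a version which also allows control constraints.

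Arutyunov [5, 6] showed that it suffices to use multipliers whose index on the kernel of the active linearized constraints is at most their corank. That kernel contains $\mathcal Y$, and equals it if some multiplier has $\lambda_0>0$. The corank is at least $k-1$. Thus, for $k\ge2$, Theorem 2.3 lowers the bound on $\mathcal Y$ by at least one, and Theorem 2.4 excludes any further improvement in terms of $k$ alone.

**Openness.** The second order open mapping theorem of geometric control theory assumes index at least $k$ at a point of corank $k$ (see [1, 4] and [3, Chapter 20]). For $k\ge2$, Corollary 5.1 gives the exact threshold.

**Small dimensions.** Yuan [18] for two quadratic forms, and Chen and Yuan [11] for three, showed that a nonnegative maximum yields a convex combination of index zero and at most one, respectively. Baccari and Trad [7] used Yuan's lemma when the normalized multipliers form a bounded segment. These are precedents for the value $k-2$ when $k=2,3$, in settings where the Mangasarian-Fromovitz condition holds. The results in [9, 15] assume that condition and a bound on the rank of the constraints at nearby points. Neither assumption is made here.

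**Methods.** The study of a quadratic map through the index function and the spectral bundles over its multipliers comes from Agrachev's theory; see [2]. The fixed point step in Lemma 3.2 follows the familiar Gale-Nikaido-Debreu argument. The identity $\langle h,Xh\rangle=0$ used in Example 6.1 is a standard source of locally linearly dependent operators, a subject treated in [10]. The gain of one unit over the classical bound comes from moving the zeros of a section in Lemma 4.3 and, when they cannot be removed, from the saddle point argument in Case 2 of Proposition 4.1.

Finally, after Note 3.1 the proofs use only property (O) and the smoothness of $\Phi$ on finite dimensional subspaces. Theorems 2.3 and 2.5 therefore hold for any $C^2$ minimization problem on a Banach space with finitely many equality and inequality constraints.

## References

[1] A. A. Agrachev, R. V. Gamkrelidze: *Quasi-extremality for control systems*, J. Soviet Math. 55 (1991) 1849–1864.

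[2] A. A. Agrachev, A. Lerario: *Systems of quadratic inequalities*, Proc. London Math. Soc. 105 (2012) 622–660.

[3] A. A. Agrachev, Yu. L. Sachkov: *Control Theory from the Geometric Viewpoint*, Springer, Berlin (2004).

[4] A. A. Agrachev, A. V. Sarychev: *Abnormal sub-Riemannian geodesics: Morse index and rigidity*, Ann. Inst. H. Poincaré Anal. Non Linéaire 13 (1996) 635–690.

[5] A. V. Arutyunov: *Second-order conditions in extremal problems. The abnormal points*, Trans. Amer. Math. Soc. 350 (1998) 4341–4365.

[6] A. V. Arutyunov: *Optimality Conditions: Abnormal and Degenerate Problems*, Kluwer, Dordrecht (2000).

[7] A. Baccari, A. Trad: *On the classical necessary second-order optimality conditions in the presence of equality and inequality constraints*, SIAM J. Optim. 15 (2005) 394–408.

[8] J. A. Becerril, J. F. Rosenblueth: *A strict Mangasarian-Fromovitz type condition for isoperimetric control problems*, J. Convex Analysis 27 (2020) 1315–1344.

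[9] R. Behling, G. Haeser, A. Ramos, D. S. Viana: *On a conjecture in second-order optimality conditions*, arXiv:1706.07833 (2017).

[10] M. Brešar, P. Šemrl: *On locally linearly dependent operators and derivations*, Trans. Amer. Math. Soc. 351 (1999) 1257–1275.

[11] X. Chen, Y. Yuan: *A note on quadratic forms*, Math. Programming 86 (1999) 187–197.

[12] A. Hatcher: *Algebraic Topology*, Cambridge University Press, Cambridge (2002).

[13] M. R. Hestenes: *Calculus of Variations and Optimal Control Theory*, Wiley, New York (1966).

[14] M. W. Hirsch: *Differential Topology*, Springer, New York (1976).

[15] W. F. Mascarenhas: *A simple canonical form for nonlinear programming problems and its use*, arXiv:1803.11304 (2018).

[16] N. P. Osmolovskii: *Necessary second-order conditions for a weak local minimum in a problem with endpoint and control constraints*, J. Math. Analysis Appl. 457 (2018) 1613–1633.

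[17] J.-P. Serre: *Homologie singulière des espaces fibrés. Applications*, Ann. of Math. 54 (1951) 425–505.

[18] Y. Yuan: *On a subproblem of trust region algorithms for constrained optimization*, Math. Programming 47 (1990) 53–63.
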